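# A SHORT PROOF OF THE MULTIPLIER RECOVERY THEOREM FOR QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Fang, Jin, Wang, and Xing proved that a KKT solution of a quadratically constrained quadratic programming problem is globally optimal if an associated matrix lies in the cone of quadratic functions that are nonnegative on the feasible domain. They further proved that, if the active constraint gradients are also linearly independent, the Lagrangian vector is recovered uniquely by solving two linear conic programs. We prove both results under the same assumptions, using one linear system and a first order expansion along a line segment. The proof needs no conic duality theory, no tangent cones, and no theorem of the alternative.

**Key words.** quadratically constrained quadratic programming, conic programming, global optimality condition, Lagrangian multiplier

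**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction

We consider the quadratically constrained quadratic programming problem

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & G_i(x)=\tfrac12x^TQ_ix+c_i^Tx-b_i\le 0,\quad i=1,\dots,m,
\end{aligned}
\tag{QCQP}
$$

with real symmetric $n\times n$ matrices $Q,Q_i$, vectors $c,c_i\in\mathbb R^n$, and $b=(b_1,\dots,b_m)^T\in\mathbb R^m$. No convexity is assumed.

A KKT solution of QCQP is globally optimal when the Hessian of the Lagrangian function is positive semidefinite. Kim and Kojima [4] relate this classical condition to saddle points and to exact semidefinite relaxations. Larger cones give more general conditions. Sturm and Zhang [8] studied the cones of quadratic functions that are nonnegative on a given set. Bomze [2] and Bomze, Jeyakumar, and Li [3] studied copositive relaxations and the optimality certificates they provide.

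Extending the work [6] on 0-1 problems, Lu, Fang, Jin, Wang, and Xing [5] used the cone of quadratic functions that are nonnegative on the feasible domain. They obtained an extended global optimality condition [5, Theorem 4.1]. Under this condition and the linear independence constraint qualification, they showed that the Lagrangian vector is the unique maximizer of the sum of components among the optimal multipliers of the conic dual [5, Theorem 4.6]. We call this result the *multiplier recovery theorem*. Its version for inner approximations of the cone [5, Theorem 5.2] is the basis of their algorithm.

The proof in [5] first identifies the dual cone, establishes a zero duality gap, and applies conic complementarity. It then invokes the description of the tangent cone under linear independence, together with Farkas' lemma, to compare two multipliers. We are not aware of a shorter earlier proof of the recovery theorem.

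In this paper, we derive all three results from the definitions. We keep one idea from [5, Lemma 4.5], that of comparing two multipliers along a suitable direction, but we change the direction. The direction in [5] is tangent to all active constraints but one. A straight line along it may leave the feasible domain, which is why the tangent cone theorem is needed there. Our direction enters every active constraint strictly, at positive rates that we are free to prescribe. A short straight segment is then feasible, and one estimate treats active and inactive constraints together. Strictly entering directions are a classical device in nonlinear programming; see Mangasarian and Fromovitz [7] and [1, Chapter 4].

Sections 2 and 3 set up the KKT system and the conic problems. Section 4 contains the main theorem and its proof, and section 5 gives two examples.

## 2. Lagrangian function and KKT pairs

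Inequalities between vectors are componentwise, and $e=(1,\dots,1)^T\in\mathbb R^m$. Write $G=(G_1,\dots,G_m)^T$. The feasible domain and the Lagrangian function are

$$
\mathcal F=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad L(x,\lambda)=F(x)+\lambda^TG(x).
$$

We call $(x^*,\lambda^*)$ a *KKT pair* if

$$
x^*\in\mathcal F,\qquad \lambda^*\ge0,\qquad \nabla_xL(x^*,\lambda^*)=0,\qquad \lambda_i^*G_i(x^*)=0\quad(i=1,\dots,m).
$$

Let $I=\{i\mid G_i(x^*)=0\}$ be the active set. For a KKT pair, $L(x^*,\lambda^*)=F(x^*)$, and $\lambda_i^*=0$ for $i\notin I$.

**Condition 1** (linear independence constraint qualification). The gradients $\nabla G_i(x^*)$, $i\in I$, form a linearly independent family.

This is a standing assumption in [5]. We state it explicitly wherever it is used.

## 3. Conic relaxation problems

Let $\mathcal D_{n+1}$ be the cone of symmetric matrices $U$ of order $n+1$ with

$$
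\begin{bmatrix}1\\x\end{bmatrix}^TU\begin{bmatrix}1\\x\end{bmatrix}\ge0\quad\text{for all }x\in\mathcal F.
$$

For $\sigma\in\mathbb R$ and $\lambda\in\mathbb R^m$, put

$$
M(\sigma,\lambda)=\begin{bmatrix}-\sigma&\bigl(c+\sum_i\lambda_ic_i\bigr)^T\\[2pt] c+\sum_i\lambda_ic_i&Q+\sum_i\lambda_iQ_i\end{bmatrix}.
$$

Fix any cone $\mathcal C_{n+1}\subseteq\mathcal D_{n+1}$. The first conic problem of [5] is

$$
\max\ \tfrac12\sigma-b^T\lambda\qquad\text{s.t.}\quad M(\sigma,\lambda)\in\mathcal C_{n+1},\quad\lambda\ge0.
\tag{COR1}
$$

When its optimal value $\nu_d$ is finite, the second problem is

$$
\max\ e^T\lambda\qquad\text{s.t.}\quad M(\sigma,\lambda)\in\mathcal C_{n+1},\quad\tfrac12\sigma-b^T\lambda=\nu_d,\quad\lambda\ge0.
\tag{COR2}
$$

Thus the feasible solutions of COR2 are exactly the optimal solutions of COR1. For $\mathcal C_{n+1}=\mathcal D_{n+1}$, the two problems are called COD and COD2.

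Multiplying out gives

$$
\frac12\begin{bmatrix}1\\x\end{bmatrix}^TM(\sigma,\lambda)\begin{bmatrix}1\\x\end{bmatrix}=L(x,\lambda)-\bigl(\tfrac12\sigma-b^T\lambda\bigr),
\tag{3.1}
$$

as was also observed in [5]. Since $\lambda^TG(x)\le0$ for $\lambda\ge0$ and $x\in\mathcal F$, every feasible solution $(\sigma,\lambda)$ of COR1 satisfies

$$
\tfrac12\sigma-b^T\lambda\ \le\ L(x,\lambda)\ \le\ F(x)\qquad\text{for all }x\in\mathcal F.
\tag{3.2}
$$

In particular, $\nu_d$ is always a lower bound for QCQP.

## 4. KKT pairs and conic programming

For a KKT pair $(x^*,\lambda^*)$, define

$$
\sigma^*=2F(x^*)+2b^T\lambda^*,\qquad D(x^*,\lambda^*)=M(\sigma^*,\lambda^*).
$$

**Condition 2** (extended global optimality condition [5]). $D(x^*,\lambda^*)\in\mathcal D_{n+1}$.

The key step is the following lemma, which does not require Condition 2.

**Lemma 4.1.** *Let $(x^*,\lambda^*)$ be a KKT pair satisfying Condition 1. If $\lambda\ge0$ and $L(x,\lambda)\ge F(x^*)$ for all $x\in\mathcal F$, then $\lambda\le\lambda^*$.*

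*Proof.* Suppose that $u=\lambda-\lambda^*$ has a positive component. Giving that component enough weight, choose $w\in\mathbb R^m$ with all $w_i>0$ and $u^Tw>0$. By Condition 1, the linear system

$$
\nabla G_i(x^*)^Td=-w_i,\qquad i\in I,
$$

has a solution $d$. Put $x_t=x^*+td$. For small $t>0$,

$$
G_i(x_t)=-tw_i+o(t)\quad(i\in I),\qquad\qquad G_i(x_t)\le-tw_i\quad(i\notin I),
$$

where the second relation holds because $G_i(x^*)<0$. Hence $x_t\in\mathcal F$ for small $t>0$.

For $i\notin I$ we have $u_i=\lambda_i\ge0$. We may therefore multiply the $i$th relation by $u_i$ and sum over all $i$, obtaining $u^TG(x_t)\le-t\,u^Tw+o(t)$. The KKT conditions give $L(x_t,\lambda^*)=F(x^*)+o(t)$. Consequently,

$$
L(x_t,\lambda)=L(x_t,\lambda^*)+u^TG(x_t)\le F(x^*)-t\,u^Tw+o(t)<F(x^*)
$$

for small $t>0$, a contradiction. ∎

The main theorem now follows from (3.2).

**Theorem 4.2.** *Let $\mathcal C_{n+1}\subseteq\mathcal D_{n+1}$, and let $(x^*,\lambda^*)$ be a KKT pair with $D(x^*,\lambda^*)\in\mathcal C_{n+1}$.*

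*(a) The point $x^*$ is a global optimal solution of QCQP, the pair $(\sigma^*,\lambda^*)$ is optimal for COR1, and $\nu_d=F(x^*)$.*

*(b) If Condition 1 also holds, then every optimal solution $(\sigma,\lambda)$ of COR1 satisfies $\lambda\le\lambda^*$, and $(\sigma^*,\lambda^*)$ is the unique optimal solution of COR2.*

*Proof.* (a) The pair $(\sigma^*,\lambda^*)$ is feasible for COR1 with objective value $F(x^*)$. Applying (3.2) to this pair gives $F(x^*)\le F(x)$ for all $x\in\mathcal F$. Applying (3.2) with $x=x^*$ shows that no feasible pair has a larger objective value.

(b) Let $(\sigma,\lambda)$ be optimal for COR1, that is, feasible for COR2. By (a) and (3.2), $L(x,\lambda)\ge F(x^*)$ on $\mathcal F$, so Lemma 4.1 gives $\lambda\le\lambda^*$. Hence $e^T\lambda<e^T\lambda^*$ unless $\lambda=\lambda^*$, in which case the equality constraint forces $\sigma=\sigma^*$. Since $(\sigma^*,\lambda^*)$ is feasible for COR2 by (a), it is the unique optimal solution. ∎

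*Remark 1.* For $\mathcal C_{n+1}=\mathcal D_{n+1}$, part (a) gives Theorem 4.1 of [5], and part (b) gives Lemma 4.5 and Theorem 4.6 of [5]. For a general $\mathcal C_{n+1}$, Theorem 4.2 and (3.2) give Theorems 5.1 and 5.2 of [5]. Part (a) is the standard Lagrangian sufficiency argument, and we claim no novelty for it.

*Remark 2.* Let $H=Q+\sum_i\lambda_i^*Q_i$. For a KKT pair, Taylor's formula is the identity

$$
L(x,\lambda^*)-F(x^*)=\tfrac12(x-x^*)^TH(x-x^*).
$$

By (3.1), Condition 2 says that this expression is nonnegative on $\mathcal F$. It therefore holds whenever $H$ is positive semidefinite. If $H$ is invertible, the stationarity equation recovers the primal solution from $\lambda^*$ as $x^*=-H^{-1}\bigl(c+\sum_i\lambda_i^*c_i\bigr)$.

For the full cone, the bound in Theorem 4.2(b) describes the optimal set exactly.

**Corollary 4.3.** *If a KKT pair $(x^*,\lambda^*)$ satisfies Conditions 1 and 2, then the set of optimal solutions of COD is*

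$$
\bigl\{\,(2F(x^*)+2b^T\lambda,\ \lambda)\ \bigm|\ 0\le\lambda\le\lambda^*\,\bigr\}.
$$

*Proof.* By Theorem 4.2, every optimal solution has this form. Conversely, if $0\le\lambda\le\lambda^*$, then $L(x,\lambda)\ge L(x,\lambda^*)\ge F(x^*)$ on $\mathcal F$. By (3.1), the corresponding pair is feasible for COD, and its objective value is $F(x^*)=\nu_d$. ∎

## 5. Examples

The first example, taken from [5, Remark 4], shows why a second conic problem is needed.

*Example 1.* Minimize $x_1x_2+x_1+x_2$ subject to $x_i^2-x_i\le0$, $i=1,2$. The point $x^*=0$ and the vector $\lambda^*=(1,1)^T$ form a KKT pair satisfying Condition 1. Condition 2 holds because $L(x,\lambda^*)=x_1^2+x_1x_2+x_2^2\ge0$. By Corollary 4.3, the optimal multipliers of COD fill the square $[0,1]^2$, and COD2 selects the corner $\lambda^*$.

The second example shows that Condition 1 cannot simply be omitted from Theorem 4.2(b).

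*Example 2.* Minimize $x\in\mathbb R$ subject to $-x\le0$ and $-2x\le0$. Here $L(x,\lambda)=(1-\lambda_1-2\lambda_2)x$. The KKT pair $x^*=0$, $\lambda^*=(0,\tfrac12)^T$ has $D(x^*,\lambda^*)=0$, so it satisfies Condition 2, and $\nu_d=0$. However, $\sigma=0$, $\lambda=(1,0)^T$ is feasible for COD2 and has $e^T\lambda>e^T\lambda^*$.

## 6. Conclusion

The global optimality condition of [5] follows from inequality (3.2). Under that condition and the linear independence constraint qualification, the recovery of the Lagrangian vector follows from one more observation: a nonnegative multiplier that exceeds $\lambda^*$ in some component pushes the Lagrangian function below $F(x^*)$ along a feasible segment. The same argument covers the full cone and every inner approximation containing $D(x^*,\lambda^*)$.
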